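\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Corollary}[Theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Grad}{\textsc{Grad}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Beyond Goldstein Stationarity at the Optimal Rate\\ through Online-to-Non-convex Conversion}
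\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cutkosky, Mehta and Orabona showed that $O(\epsilon^{-3}\delta^{-1})$ stochastic gradients suffice to find a $(\delta,\epsilon)$-stationary point of a Lipschitz function. At such a point, no \emph{constant} direction decreases the function faster than $\epsilon$ throughout a ball of radius $\delta$. We prove that, with the same assumptions and the same order of queries, one can rule out every \emph{monotone vector field} as well, including discontinuous fields and fields that contract at rate up to $1/\delta$. The new guarantee rejects sharp peaks and ridges, which the old one accepts at every radius. For a class containing the weakly convex, the weakly concave and the separable functions, it places the output near a point with a small Fr\'echet subgradient. We also show that monotonicity is exactly the limit of what is possible: among classes of fields defined by an isometry-invariant convex cone of Jacobians, a dimension-free guarantee exists if and only if every matrix in the cone is monotone.
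\end{abstract}

\section{Introduction}

Many objectives in machine learning are neither convex nor smooth, and can be accessed only through noisy gradients. A convergence theory for such objectives must first decide what an algorithm should find. A natural goal is a point close to one with a small subgradient, but for general Lipschitz functions this takes exponentially many queries in the dimension \citep{ks22}.

The standard substitute is $(\delta,\epsilon)$-stationarity \citep{goldstein77,zhang20}, which asks for an average of gradients from a ball of radius $\delta$ to have norm at most $\epsilon$. \citet{cmo23} reach this goal with $O(G^2\gamma\,\epsilon^{-3}\delta^{-1})$ stochastic gradients, where $G^2$ bounds their second moment and $\gamma$ bounds the initial suboptimality. They prove a matching lower bound when $\delta$ is not too small. \citet{kornowski26} has since proved the same lower bound for zero-respecting algorithms with exact gradients.

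The conclusion of this optimal theorem is weak, however. The global \emph{maximum} of $\max(-|x|,-1)$ is $(\delta,0)$-stationary for every $\delta$. Even for a convex function, gradients from opposite walls of a valley may cancel while the floor of the valley still slopes downward. Both defects have one cause. By duality, a small average gradient says only that no \emph{single} direction descends on the whole ball. In both examples it is easy to descend, but the direction has to depend on the position.

We therefore test stationarity against vector fields. Call a field $\phi$ with $\|\phi\|\le1$ \emph{$\delta$-admissible} if
\begin{equation}\label{eq:adm}
\ip{\phi(y)-\phi(y')}{y-y'}\ \ge\ -\|y-y'\|^2/\delta\qquad\text{for all }y,y'~.
\end{equation}
Such a field may expand or rotate arbitrarily fast, and it may jump. Only its rate of contraction is limited. We ask for a distribution on the $\delta$-ball under which \emph{every} admissible field has average descent rate at most $\epsilon$, and we call this \emph{monotone stationarity}.

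Our main contributions are the following.
\begin{itemize}
\item We find a monotone $(\delta,\epsilon)$-stationary point of any Lipschitz function with $O(G^2\gamma\,\epsilon^{-3}\delta^{-1})$ stochastic gradients (Corollary~\ref{cor:main}). The same output also satisfies the guarantee of \citet{cmo23}. There is no logarithmic or dimensional overhead, and the rate is optimal in the range of their lower bound.
\item We determine which convex, isometry-invariant cone conditions on the Jacobian of the test field admit a dimension-free guarantee (Theorem~\ref{thm:dichotomy}). If the condition implies monotonicity, the rate above is attained. Otherwise no dimension-free bound exists, even at constant accuracy and with exact derivatives of every order.
\end{itemize}
Two further results measure the gain over $(\delta,\epsilon)$-stationarity.
\begin{itemize}
\item For a class containing all weakly convex, weakly concave and separable functions, monotone stationarity implies proximity to a small Fr\'echet subgradient (Proposition~\ref{prop:structured}).
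\item The old guarantee does not imply the new one at any radius. Even for convex functions, deducing the new one from the old would cost an extra factor of order $1/\epsilon$ in queries (Section~\ref{sec:near}).
\end{itemize}

\section{Definitions and Setup}

Throughout, $F:\R^d\to\R$ is locally Lipschitz, and the initial point $a_1$ satisfies $F(a_1)-\inf F\le\gamma$. Norms are Euclidean and $B(x,\delta)$ is the open ball. The algorithm has a Borel oracle $\Grad(x,z)$, which draws an independent sample $z$ at every call. At each point where $F$ is differentiable we assume
\[
\E[\Grad(x,z)]=\nabla F(x),\qquad \E\|\Grad(x,z)\|^2\le G^2~.
\]
Nothing is assumed about the oracle elsewhere. By Rademacher's theorem and Jensen's inequality, $\nabla F$ exists almost everywhere and $F$ is $G$-Lipschitz. We work with $F$ itself, because smoothing would erase the kinks that we wish to avoid.

\subsection{Monotone Stationary Points}

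We first recall three existing measures. The Goldstein measure is
\[
\cG_\delta(x)=\dist\big(0,\operatorname{conv}\{\nabla F(y):y\in B(x,\delta),\ \nabla F(y)\text{ exists}\}\big)~.
\]
\citet{cmo23} bound the more demanding quantity $\|\nabla F(x)\|_\delta$. It is the infimum of $\|\frac1{|S|}\sum_{y\in S}\nabla F(y)\|$ over finite sets $S\subset B(x,\delta)$ of points of differentiability whose mean is $x$. Finally, \emph{near-stationarity} is measured by
\[
\cN_\delta(x)=\inf\{\|g\|: g\in\hat\partial F(y),\ y\in B(x,\delta)\}~.
\]
Here $\hat\partial F(y)$ is the set of Fr\'echet subgradients, the vectors $g$ with $F(y')\ge F(y)+\ip{g}{y'-y}-o(\|y'-y\|)$ as $y'\to y$.

\begin{Definition}\label{def:main}
A Borel map $\phi$ from a Borel set $S\subset\R^d$ to the closed unit ball is \textbf{$\delta$-admissible} on $S$ if \eqref{eq:adm} holds for all $y,y'\in S$. For an absolutely continuous probability measure $\mu$ and a point $x$, put
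\[
\Gamma_\delta(\mu)=\sup_{\phi\ \delta\text{-admissible on }\supp\mu}\ \int-\ip{\nabla F}{\phi}\,\mathrm d\mu,
\qquad
\cM_\delta(x)=\inf_{\supp\mu\subset B(x,\delta)}\Gamma_\delta(\mu)~.
\]
The point $x$ is \textbf{monotone $(\delta,\epsilon)$-stationary} if $\cM_\delta(x)\le\epsilon$.
\end{Definition}

Both $\cM_\delta(x)$ and $\|\nabla F(x)\|_\delta$ lie in $[0,G]$. The function $\cM_\delta$ is upper semicontinuous, hence Borel, because the supports are compact and the balls are open. The definition immediately gives the following test:
\begin{equation}\label{eq:witness}
\phi\text{ is $\delta$-admissible and }-\ip{\nabla F}{\phi}\ge c\text{ a.e.\ on }B(x,\delta)\quad\Longrightarrow\quad \cM_\delta(x)\ge c~.
\end{equation}

Admissible fields include the constant unit vectors, all $1/\delta$-Lipschitz fields of norm at most one, and Borel subgradient selections of all convex $1$-Lipschitz functions. For instance, if $F$ falls at rate $c$ as one moves directly away from a point or a proper affine subspace, then \eqref{eq:witness} applies to the gradient of the distance to that set. A concrete case is
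\begin{equation}\label{eq:ridge}
F(x)=\max(-|x_1|,-1)+|x_2|~.
\end{equation}
This function is even, so $\|\nabla F(0)\|_\delta=0$ for every $\delta>0$. The field $\phi(y)=(\sign y_1,0)$ shows that $\cM_\delta(0)\ge1$ for every $\delta\le1$.

The new measure always lies between the known tractable measure and the known intractable one. In particular it vanishes at local minima. The proof is in Appendix~\ref{app:sandwich}.

\begin{Proposition}\label{prop:sandwich}
For all $x$ and $\delta>0$, we have $\cG_\delta(x)\le\cM_\delta(x)\le\cN_\delta(x)$.
\end{Proposition}

\subsection{Online Learning}

In round $t$ of online linear optimization, a learner picks $\Delta_t$ with $\|\Delta_t\|\le D$ and then observes a vector $g_t$. Its \emph{dynamic regret} against comparators $u_1,\dots,u_T$ is
\[
R_T(u_1,\dots,u_T)=\sum_{t=1}^T\ip{g_t}{\Delta_t-u_t}~.
\]
Online gradient descent (OGD) sets $\Delta_1=0$ and $\Delta_{t+1}=\Pi_D(\Delta_t-\eta g_t)$, where $\Pi_D$ projects onto the ball of radius $D$. Its classical dynamic regret bound grows with the path length $\sum_t\|u_t-u_{t-1}\|$ \citep{zinkevich03}. Our comparators may have path length of order $DT$, for which that bound is vacuous.

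\subsection{Related Work}

Our algorithm is a variant of the conversion of \citet{cmo23}. The exponentially distributed step length, and the identity in Theorem~\ref{thm:identity} that it yields, are due to \citet{zc24}. They use it to analyze momentum methods under a \emph{relaxation} of Goldstein stationarity. Perturbing the direction to land on points of differentiability follows \citet{davis22}. \citet{cmo23} suggested studying dynamic regret within the conversion, and \citet{ahn24} did so to interpret Adam. Other extensions treat heavy tails \citep{liu24} and constraints \citep{bk26}, with conclusions of Goldstein type. To our knowledge, Definition~\ref{def:main}, the guarantee for it, and the dichotomy of Section~\ref{sec:lower} are new.

\citet{ks22} pointed out that Goldstein stationary points can be far from stationary in any intuitive sense, and proved that near-stationarity is intractable. Our hard instance is a smooth version of their hidden-channel construction. Stronger guarantees are known under additional structure. For weakly convex functions, near-stationarity is tractable \citep{dd19}, and certain saddles are avoided asymptotically \citep{bhs21}.

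Testing an algorithm against vector fields has precedents in other settings. \citet{zlc17} use fields of controlled divergence to bound hitting times of Langevin dynamics, with polynomial dependence on the dimension. \citet{bpr20} study occupation measures of the subgradient method in the long-time limit. In games, \citet{ahunbay24}, \citet{cai25} and \citet{sfj26} bound the regret of OGD against deviations along gradient fields or proximal maps of the learner's own action. Our fields are instead functions of the position, which is a running weighted \emph{sum} of the actions. They need not be gradients or even continuous.

\section{Online-to-Non-Convex Conversion against Vector Fields}

The conversion lets an online learner choose the update directions. To test a field $\phi$, we would like to compare the learner with $u_t=D\phi(x_t)$, where $x_t$ is the query point. This comparator can move by $2D$ in every round. But OGD does not pay for all movement of the comparator. Summation by parts shows that it pays only for the signed quantity
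\[
\sum_{t=2}^T\ip{\Delta_t}{u_{t-1}-u_t}~.
\]
If $x_t-x_{t-1}$ is a positive multiple of $\Delta_t$ and $\phi$ is monotone, then every term is non-positive. The computation is a discrete analogue of the virial identity in mechanics.

For this to work, consecutive \emph{query points} must differ by a multiple of the learner's action. This fails when the gradient is sampled in the interior of each step, as in \citet{cmo23}. It holds under the exponential scaling of \citet{zc24}. Algorithm~\ref{alg:main} combines that scaling with restarts and a small perturbation.

\begin{algorithm}[t]
\caption{Online-to-Non-Convex Conversion against Vector Fields}\label{alg:main}
\begin{algorithmic}
\STATE {\bfseries Input:} initial point $a_1$, radius $\delta$, integers $K,T\ge1$, online learner $\A$
\STATE Set $D=\delta/(5T)$ and $p=D/(5T)$
\FOR{$k=1,\dots,K$}
\STATE Set $x_0=a_k$ and restart $\A$ on the ball of radius $D$
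\FOR{$t=1,\dots,T$}
\STATE Receive $\Delta_t$ from $\A$
\STATE Independently draw $\xi_t$ uniform on the unit ball and $s_t$ exponential with mean $1$
\STATE Set $v_t=\Delta_t+p\xi_t$ and $x_t=x_{t-1}+s_tv_t$
\STATE Query $g_t=\Grad(x_t,z_t)$ and pass it to $\A$
\ENDFOR
\STATE Set $a_{k+1}=x_T$ and $\bar x^k=\frac1T\sum_{t=1}^Tx_t$
\ENDFOR
\STATE {\bfseries Return} $\hat x=\bar x^k$ for $k$ uniform in $\{1,\dots,K\}$
\end{algorithmic}
\end{algorithm}

We call one pass of the outer loop an \emph{epoch}. Given the past, its law depends only on its starting point $a$, and we write $\E_a$ and $\Pr_a$ for this law.

\begin{Theorem}\label{thm:identity}
Each query point $x_t$ has an absolutely continuous law. For any bounded random vectors $u_1,\dots,u_T$,
\[
\E_a[F(x_T)]-F(a)=\E_a\Big[R_T(u_1,\dots,u_T)+\sum_{t=1}^T\ip{g_t}{u_t}+p\sum_{t=1}^T\ip{g_t}{\xi_t}\Big]~.
\]
\end{Theorem}

\begin{proof}
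Condition on $x_{t-1}$ and $\Delta_t$. For each $s>0$, the point $x_{t-1}+sv_t$ has a density, which proves the first claim. By Fubini's theorem, for almost every $v_t$ the function $F$ is differentiable at $x_{t-1}+sv_t$ for almost every $s$. For such $v_t$, integration by parts for the Lipschitz function $s\mapsto F(x_{t-1}+sv_t)$ gives
\[
\int_0^\infty e^{-s}\big(F(x_{t-1}+sv_t)-F(x_{t-1})\big)\,\mathrm ds=\int_0^\infty e^{-s}\ip{\nabla F(x_{t-1}+sv_t)}{v_t}\,\mathrm ds~.
\]
Hence $\E_a[F(x_t)-F(x_{t-1})]=\E_a\ip{g_t}{v_t}$. Write $v_t=(\Delta_t-u_t)+u_t+p\xi_t$ and sum over $t$.
\end{proof}

\subsection{Guarantees for Lipschitz Functions}

Exponential steps are unbounded, so in the analysis we switch the comparator off if an epoch runs too long. Let
\[
\chi_t=\mathbf 1\{s_1+\dots+s_t\le2T\}~.
\]
We use two kinds of comparators. A \emph{static comparator} has $u_1=\dots=u_T$ equal to one random vector of norm at most $D$. A \emph{field comparator} has $u_t=D\phi(x_t)$ when $\chi_t=1$ and $u_t=0$ otherwise. Here $\phi$ is a fixed field, $\delta$-admissible on a set that almost surely contains every $x_t$, $1\le t\le T$, with $\chi_t=1$.

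\begin{Theorem}\label{thm:general}
Suppose that $\E_a[R_T(u_1,\dots,u_T)]\le\mathcal R$ for every starting point $a$ and every static or field comparator. Then the output of Algorithm~\ref{alg:main} satisfies
\[
\max\big\{\E[\cM_\delta(\hat x)],\ \E\|\nabla F(\hat x)\|_\delta\big\}\le\frac{5\gamma}{\delta K}+\frac{\mathcal R}{DT}+\frac{7G}{4\sqrt T}~.
\]
\end{Theorem}

The admissible fields form a very large class, and we do not try to control the gradient noise uniformly over it. Instead, we take as the measure $\mu$ the \emph{expected} occupation measure of an epoch. The noise then averages out separately for each field.

\begin{proof}
Consider an epoch started at $a$, with average query point $\bar x$. Define
\[
Z(a)=\frac{F(a)-\E_a[F(x_T)]+\mathcal R}{DT}+\frac{G}{5T}~.
\]
Since $\E_a\ip{g_t}{\xi_t}\le G$ and $p/D=1/(5T)$, Theorem~\ref{thm:identity} shows that every static or field comparator satisfies
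\begin{equation}\label{eq:epoch}
\frac1{DT}\,\E_a\sum_{t=1}^T-\ip{g_t}{u_t}\le Z(a)~.
\end{equation}

We record two facts about $\chi_t$. The sum $S=s_1+\dots+s_T$ has mean and variance $T$, so
\begin{equation}\label{eq:tail}
\Pr\nolimits_a(\chi_T=0)\le\frac{\E(S-T)_+}{T}=\frac{\E|S-T|}{2T}\le\frac1{2\sqrt T}~.
\end{equation}
Also $\|v_t\|\le\frac65D$, so $\chi_t=1$ implies $\|x_t-a\|\le2T\cdot\frac65D=\frac{12}{25}\delta$. Let $C$ be the closed ball of radius $\frac{12}{25}\delta$ about $a$. When $\chi_T=1$, all the $x_t$ and $\bar x$ lie in $C$, and therefore $C\subset B(\bar x,\delta)$.

\emph{The monotone measure.} Define
\[
\nu(U)=\frac1T\sum_{t=1}^T\Pr\nolimits_a(\chi_t=1,\ x_t\in U),\qquad \theta=\nu(\R^d),\qquad \mu=\nu/\theta~.
\]
By \eqref{eq:tail}, $\theta\ge1-1/(2\sqrt T)>0$. The probability measure $\mu$ is absolutely continuous and supported in $C$. Any $\phi$ that is $\delta$-admissible on $\supp\mu$ defines a field comparator. As $z_t$ is independent of $(x_t,\chi_t)$, the left side of \eqref{eq:epoch} then equals $\int-\ip{\nabla F}{\phi}\,\mathrm d\nu$. Since $\mu=\nu+(1-\theta)\mu$, taking the supremum over $\phi$ gives
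\[
\Gamma_\delta(\mu)\le Z(a)+\frac{G}{2\sqrt T}~.
\]
We have $\cM_\delta(\bar x)\le\Gamma_\delta(\mu)$ when $\chi_T=1$, and $\cM_\delta(\bar x)\le G$ always. As $\Gamma_\delta(\mu)\ge0$, it follows that $\E_a[\cM_\delta(\bar x)]\le Z(a)+G/\sqrt T$.

\emph{The measure $\|\nabla F\|_\delta$.} This part is the argument of \citet{cmo23}. Let $m=\frac1T\sum_t\nabla F(x_t)$ and use the static comparator $-Dm/\|m\|$, or $0$ if $m=0$. The vectors $g_t-\nabla F(x_t)$ are martingale differences with second moment at most $G^2$, so \eqref{eq:epoch} gives $\E_a\|m\|\le Z(a)+G/\sqrt T$. The $x_t$ are almost surely distinct points of differentiability with mean $\bar x$. Hence $\|\nabla F(\bar x)\|_\delta\le\|m\|$ when $\chi_T=1$, and $\E_a\|\nabla F(\bar x)\|_\delta\le Z(a)+3G/(2\sqrt T)$.

Finally, set $a=a_k$, take expectations and average over $k$. The function values telescope to at most $\gamma$. The claim follows from $DT=\delta/5$ and $\frac15+\frac32\le\frac74$.
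\end{proof}

It remains to find a learner that competes with field comparators. OGD does so, losing only a constant factor relative to its static regret.

\begin{Lemma}\label{lem:ogd}
Let $\A$ be OGD with step size $\eta$. For every static or field comparator, almost surely
\[
R_T(u_1,\dots,u_T)\le\frac{5D^2}{2\eta}+\frac\eta2\sum_{t=1}^T\|g_t\|^2~.
\]
\end{Lemma}

\begin{proof}
Since $\|u_t\|\le D$, the projection satisfies $\|\Delta_{t+1}-u_t\|\le\|\Delta_t-\eta g_t-u_t\|$. Squaring and rearranging,
\[
2\eta\ip{g_t}{\Delta_t-u_t}\le\|\Delta_t\|^2-\|\Delta_{t+1}\|^2+2\ip{\Delta_{t+1}-\Delta_t}{u_t}+\eta^2\|g_t\|^2~.
\]
Sum over $t$, using summation by parts for the inner products. Because $\Delta_1=0$ and $2\ip{\Delta_{T+1}}{u_T}-\|\Delta_{T+1}\|^2\le D^2$, we obtain
\[
2\eta R_T\le D^2+2P+\eta^2\sum_{t=1}^T\|g_t\|^2,\qquad P=\sum_{t=2}^T\ip{\Delta_t}{u_{t-1}-u_t}~.
\]
For a static comparator $P=0$. It suffices to show $P\le2D^2$ for a field comparator.

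Suppose $t\ge2$ and $\chi_t=1$. Then $\chi_{t-1}=1$ too, and \eqref{eq:adm} gives
\[
\ip{v_t}{u_{t-1}-u_t}=-\frac{D}{s_t}\ip{x_t-x_{t-1}}{\phi(x_t)-\phi(x_{t-1})}\le\frac{Ds_t\|v_t\|^2}{\delta}~.
\]
Replacing $v_t$ by $\Delta_t$ on the left costs at most $2pD$. The $s_t$ over these rounds sum to at most $2T$, so their total contribution to $P$ is at most
\[
\frac{D\cdot2T\cdot(6D/5)^2}{5TD}+2pDT=\Big(\frac{72}{125}+\frac25\Big)D^2\le D^2~.
\]
At most one round has $\chi_{t-1}=1$ and $\chi_t=0$, and it contributes at most $D^2$. All other rounds contribute zero.
\end{proof}

This gives our main result.

\begin{Corollary}\label{cor:main}
Let $\delta>0$, and run Algorithm~\ref{alg:main} with OGD and $\eta=2D/(G\sqrt T)$. Then
\begin{equation}\label{eq:main}
\max\big\{\E[\cM_\delta(\hat x)],\ \E\|\nabla F(\hat x)\|_\delta\big\}\le\frac{5\gamma}{\delta K}+\frac{4G}{\sqrt T}~.
\end{equation}
For a budget of $N$ queries, take $T=\min(\lceil(GN\delta/\gamma)^{2/3}\rceil,N)$ and $K=\lfloor N/T\rfloor$. The right side of \eqref{eq:main} is then at most
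\[
\frac{10\gamma}{\delta N}+\frac{14\,G^{2/3}\gamma^{1/3}}{(N\delta)^{1/3}}+\frac{4G}{\sqrt N}~.
\]
For $0<\epsilon\le\min(G,\gamma/\delta)$, both expectations can be made at most $\epsilon$ with $O(G^2\gamma\,\epsilon^{-3}\delta^{-1})$ queries.
\end{Corollary}

The bound on $\E\|\nabla F(\hat x)\|_\delta$ is the main result of \citet{cmo23}, with the same three terms up to absolute constants. Their consequences for smooth and second-order smooth objectives therefore apply to $\hat x$ as well. The bound on $\E[\cM_\delta(\hat x)]$ is the improvement. By Markov's inequality and \eqref{eq:witness}, with probability at least $1-\epsilon/c$ no admissible field descends at rate $c$ throughout $B(\hat x,\delta)$. This includes fields chosen after seeing $\hat x$.

\begin{proof}[Proof of Corollary~\ref{cor:main}]
By Lemma~\ref{lem:ogd}, Theorem~\ref{thm:general} applies with $\mathcal R=\frac94DG\sqrt T$, which gives \eqref{eq:main}. For the second claim put $T_0=(GN\delta/\gamma)^{2/3}$, and use $K\ge N/(2T)$, $T\le T_0+1$ and $T^{-1/2}\le T_0^{-1/2}+N^{-1/2}$. For the last claim take $T=\lceil64G^2/\epsilon^2\rceil$ and $K=\lceil10\gamma/(\delta\epsilon)\rceil$ in \eqref{eq:main}.
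\end{proof}

\section{From Monotone Stationarity to Near-Stationarity}\label{sec:near}

Proposition~\ref{prop:sandwich} says that $\cM_\delta\le\cN_\delta$. For a broad class of functions there is a converse, proved in Appendix~\ref{app:structured}.

\begin{Proposition}\label{prop:structured}
Suppose that, in some orthonormal coordinates $x=(x',x'',t_1,\dots,t_m)$,
\[
F(x)=h_1(x')-h_2(x'')+\sum_{i=1}^mf_i(t_i)+q(x),
\]
where $h_1,h_2$ are finite convex functions, the $f_i$ are locally Lipschitz, and $\nabla q$ is $H$-Lipschitz. Any of the blocks may be absent. Then for all $x$ and $\delta>0$,
\[
\cN_{3\delta}(x)\le3\cM_\delta(x)+6H\delta~.
\]
\end{Proposition}

The class contains the weakly convex functions, the weakly concave functions, and smooth losses with an arbitrary separable Lipschitz penalty. When $H\delta\le\epsilon$, Corollary~\ref{cor:main} gives $\E[\cN_{3\delta}(\hat x)]\le9\epsilon$ after $O(G^2\gamma\,\epsilon^{-3}\delta^{-1})$ queries. The algorithm needs no proximal oracle, and it knows neither the coordinates nor the decomposition. Taking $\delta=\epsilon/H$ recovers the $O(HG^2\gamma\,\epsilon^{-4})$ complexity of \citet{dd19} for weakly convex functions.

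The measure $\|\nabla F\|_\delta$ has no such property. For the separable function \eqref{eq:ridge}, it vanishes at the origin at all radii, while $\cN_1(0)\ge\cM_1(0)\ge1$. There is a polynomial gap even for convex functions. For $0<\alpha\le1$, consider the $1$-Lipschitz valley
\[
F(x)=\max\{-\alpha x_1,\ x_2-4\alpha,\ -x_2-4\alpha\}~.
\]
The gradients at $(0,\pm\frac92\alpha)$ cancel, so $\|\nabla F(0)\|_{5\alpha}=0$. The last two pieces are both active only when $x_1\ge4$. Every subgradient on $B(0,3)$ thus lies on a segment from $(-\alpha,0)$ to $(0,\pm1)$, and has norm at least $\alpha/\sqrt2$. Proposition~\ref{prop:structured} now gives $\cM_1(0)>\alpha/5$. So to deduce $\cM_1\le\epsilon$ from the guarantee of \citet{cmo23}, one must use a radius of order at most $\epsilon$. Their bound is then of order at least $\epsilon^{-4}$, whereas Corollary~\ref{cor:main} needs $O(\epsilon^{-3})$ queries.

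\section{Lower Bounds}\label{sec:lower}

Corollary~\ref{cor:main} is sharp both in its rate and in its class of test fields.

The rate inherits its optimality from earlier work. Building on \citet{arjevani23}, \citet[Appendix F]{cmo23} prove the following for $\gamma H/\epsilon^2$ larger than an absolute constant. On $H$-smooth, $11\sqrt{H\gamma}$-Lipschitz functions with initial gap at most $\gamma$ and gradient variance at most $\sigma^2$, every randomized algorithm needs $\Omega(\gamma H\sigma^2\epsilon^{-4})$ stochastic gradients to ensure $\E\|\nabla F(\hat x)\|\le\epsilon$. Apply this at accuracy $2\epsilon$, with $H=\epsilon/\delta$ and $\sigma^2=G^2/2$. For such functions,
\[
\|\nabla F(x)\|\le\cG_\delta(x)+H\delta\le\cM_\delta(x)+\epsilon~.
\]
Hence $\E[\cM_\delta(\hat x)]\le\epsilon$ requires $\Omega(G^2\gamma\,\epsilon^{-3}\delta^{-1})$ queries whenever $G^2\ge242\,\epsilon\gamma/\delta$ and $\gamma/(\delta\epsilon)$ exceeds an absolute constant.

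We turn to the class of fields. Call a square matrix $A$ \emph{monotone} if $v^\top Av\ge0$ for all $v$. A $C^1$ field on a ball is monotone exactly when its Jacobian is monotone everywhere. One might hope to handle other conditions on the Jacobian, such as zero or non-negative divergence. The next definition describes these alternatives.

\begin{Definition}
An \textbf{invariant cone} $\cK$ is a sequence of convex cones $\cK_d\subset\R^{d\times d}$, each containing $0$, such that $UAU^\top\in\cK_{d'}$ whenever $A\in\cK_d$ and $U\in\R^{d'\times d}$ has orthonormal columns. Its stationarity measure is
\[
\cM^{\cK}_\delta(x)=\sup_\phi\ \essinf_{y\in B(x,\delta)}\ -\ip{\nabla F(y)}{\phi(y)},
\]
where $\phi$ ranges over $C^1$ fields on $B(x,\delta)$ with $\|\phi\|\le1$ and with Jacobian in $\cK_d$ at every point.
\end{Definition}

The zero cone gives Goldstein stationarity. For $C^1$ functions, the cone of all matrices gives near-stationarity. The following theorem settles every case in between.

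\begin{Theorem}\label{thm:dichotomy}
Let $\cK$ be an invariant cone.
\begin{enumerate}
\item If every matrix in $\cK$ is monotone, then $\cM^\cK_\delta\le\cM_\delta$. Thus Corollary~\ref{cor:main} holds for $\cM_\delta^\cK$.
\item Otherwise, for every $N$ and all sufficiently large $d$, the following holds. Consider any randomized algorithm that makes $N$ queries in $\R^d$, each returning the exact value and all derivatives of $F$. There is a $9$-Lipschitz $C^\infty$ function $F$ with $F(0)-\inf F\le13$ on which the output satisfies $\cM_1^\cK(\hat x)>1/20$ with probability at least $9/10$.
\end{enumerate}
\end{Theorem}

\begin{proof}[Proof sketch]
Part 1 is \eqref{eq:witness}. For part 2, we hide a descending channel as in \citet{ks22}, and arrange that the negative gradient of a smooth \emph{convex} function is a descent field around the output. We then show that a single non-monotone matrix in $\cK$ is enough to imitate this field. Averaging over rotations isolates the matrix's negative direction and spreads the rest of its trace over many unused coordinates, where it has almost no effect. Appendix~\ref{app:lower} contains the full proof.
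\end{proof}

Part 2 applies, for example, to the cone of symmetric matrices of trace zero. So even gradients of harmonic functions cannot be ruled out at a dimension-free cost.

\section{Conclusion}

The queries needed to rule out constant descent directions are enough to rule out all monotone descent fields. Among invariant cone conditions, nothing more is possible without dependence on the dimension.

Monotone stationarity is still a first-order condition, and it does not certify local minimality. It accepts every smooth critical point, and some non-smooth saddles as well. For example, $F(x)=2|x_2-x_1|-|x_1|$ has gradient $\pm g$ near $\pm\tau g$, where $g=(-1,2)$ and $\tau>0$. Two equal small balls around these points give $\Gamma_\delta\le5\tau/\delta$, so $\cM_\delta(0)=0$, although $F$ decreases along the diagonal. It would be interesting to find the exact dimension dependence for the non-monotone cones, since Theorem~\ref{thm:dichotomy} shows only that some dependence is necessary. Another question is which fields can be handled by adaptive or non-Euclidean learners in place of OGD.

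\appendix

\section{Proof of Proposition~\ref{prop:sandwich}}\label{app:sandwich}

Constant fields give $\Gamma_\delta(\mu)\ge\|\int\nabla F\,\mathrm d\mu\|$. If $\supp\mu\subset B(x,\delta)$, this integral lies in the closed convex hull of the gradients on the ball. Hence $\cG_\delta\le\cM_\delta$.

For the other inequality, let $y_0\in B(x,\delta)$, $g\in\hat\partial F(y_0)$ and $\omega>\|g\|$. Put
\[
W(y)=F(y)-F(y_0)+\omega\|y-y_0\|~.
\]
There are $c,r>0$ such that $B(y_0,r)\subset B(x,\delta)$ and $W(y)\ge c\|y-y_0\|$ on $B(y_0,r)$. For $0<\alpha<cr$, let $U_\alpha=\{y\in B(y_0,r):W(y)<\alpha\}$. This is a non-empty open set whose closure lies in $B(y_0,r)$. Let $\mu$ be uniform on $U_\alpha$, and let $\phi$ be $\delta$-admissible on $\supp\mu$.

Fix $0<\beta<\alpha$. Let $\zeta=(\beta-W)_+$ on $U_\alpha$ and $\zeta=0$ elsewhere. Then $\zeta$ is Lipschitz with compact support in $U_\alpha$. For each basis vector $e_i$ and all small $h>0$, a change of variables and \eqref{eq:adm} give
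\[
\int\frac{\zeta(y+he_i)-\zeta(y)}{h}\,\phi_i(y)\,\mathrm dy=\int\zeta(y)\,\frac{\phi_i(y-he_i)-\phi_i(y)}{h}\,\mathrm dy\le\frac1\delta\int\zeta~.
\]
Let $h\to0$ by dominated convergence, and sum over $i$. Since $\nabla\zeta=-\mathbf 1_{U_\beta}\nabla W$ almost everywhere,
\[
\int_{U_\beta}-\ip{\nabla W}{\phi}\le\frac d\delta\int\zeta\le\frac{d\alpha}{\delta}\operatorname{vol}(U_\alpha)~.
\]
Now let $\beta\uparrow\alpha$. As $\|\nabla W-\nabla F\|\le\omega$ almost everywhere, we obtain $\Gamma_\delta(\mu)\le\omega+d\alpha/\delta$. Letting $\alpha\downarrow0$ and $\omega\downarrow\|g\|$ gives $\cM_\delta(x)\le\|g\|$. \qed

\section{Proof of Proposition~\ref{prop:structured}}\label{app:structured}

Translate so that $x=0$. Move the linear part of $q$ into the other summands, so that $\|\nabla q(y)\|\le H\|y\|$. Fix $\omega>\cM_\delta(0)+H\delta$ and put $\lambda=\delta/\omega$.

We treat the three blocks $h_1$, $-h_2$ and $\sum_if_i$ in turn. In each, $B$ is the open ball of radius $\delta$ about the origin of that block. An admissible field on $B$ gives an admissible field on $B(0,\delta)\subset\R^d$ by ignoring the other coordinates and padding with zeros. So \eqref{eq:witness} and the bound on $\nabla q$ imply:
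\begin{quote}
$(*)$ No block has a $\delta$-admissible field along which it decreases at rate at least $\omega$ almost everywhere on $B$.
\end{quote}

\paragraph{The convex block.}
Let $V(y)=(y-\operatorname{prox}_{\lambda h_1}(y))/\lambda$. This map is $1/\lambda$-Lipschitz, and $V(y)\in\partial h_1(y-\lambda V(y))$. Monotonicity of $\partial h_1$ gives $\ip{\nabla h_1(y)}{V(y)}\ge\|V(y)\|^2$ wherever the gradient exists. The field $\phi=-\Pi_1(V/\omega)$ is $1/\delta$-Lipschitz, hence admissible. If $\|V\|\ge\omega$ on all of $B$, this field contradicts $(*)$. Thus $\|V(y)\|<\omega$ for some $y\in B$. The point $y-\lambda V(y)$ has norm less than $2\delta$, and $h_1$ has a subgradient of norm less than $\omega$ there.

\paragraph{The concave block.}
Suppose $\|\nabla h_2\|>\omega$ at every point of differentiability in $B$. The function
\[
\psi(y)=\min_{\|w\|\le\delta}\ \big(h_2(w)+\omega\|y-w\|\big)
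\]
is convex and $\omega$-Lipschitz. Let $\phi$ be its minimum-norm subgradient divided by $\omega$. This is a monotone Borel field of norm at most one.

Let $h_2$ be differentiable at $y\in B$, and let $w$ attain the minimum. Since $\|\nabla h_2(y)\|>\omega$, we have $w\ne y$. The function $h_2(w)+\omega\|\cdot-w\|$ lies above $\psi$, equals it at $y$, and is differentiable there. Therefore $\phi(y)=(y-w)/\|y-w\|$. Convexity and the choice of $w$ give
\[
\ip{\nabla h_2(y)}{y-w}\ge h_2(y)-h_2(w)\ge\omega\|y-w\|~.
\]
So $-h_2$ decreases at rate at least $\omega$ along $\phi$, contradicting $(*)$. Hence $-h_2$ is differentiable, with gradient of norm at most $\omega$, at some point of $B$.

\paragraph{The separable block.}
Let
\[
r_i=\inf\{\max(|t|,\lambda|g|):t\in\R,\ g\in\hat\partial f_i(t)\},\qquad R=\Big(\sum_ir_i^2\Big)^{1/2}~.
\]
These numbers are finite because each $f_i$ is differentiable somewhere. We claim that $R<2\delta$.

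Suppose $r_i>0$. On $(-r_i,r_i)$, every Fr\'echet subgradient of $f_i$ has magnitude at least $r_i/\lambda$. In particular $f_i$ has no local minimum in this interval. Let $c_i$ maximize $f_i$ on $[-r_i,r_i]$. Then $f_i$ is non-decreasing on $[-r_i,c_i]$ and non-increasing on $[c_i,r_i]$, since a violation would produce an interior local minimum. Put
\[
V_i(t)=\sign(t-c_i)\,(r_i-|t|)_+,
\]
and put $V_i=0$ if $r_i=0$. Then $-f_i'(t)V_i(t)\ge r_i(r_i-|t|)/\lambda$ for almost every $t\in\R$. Moreover $V_i(t)+t$ is non-decreasing, because $V_i$ is $1$-Lipschitz on each side of $c_i$ and can only jump upward at $c_i$.

If $R\ge2\delta$, the field $\phi(t)=(V_i(t_i)/R)_i$ is therefore $\delta$-admissible. By the Cauchy--Schwarz inequality, its descent rate almost everywhere on $B$ is at least
\[
\frac1{\lambda R}\sum_ir_i(r_i-|t_i|)\ge\frac{R-\delta}{\lambda}\ge\omega~.
\]
This contradicts $(*)$ and proves the claim. Choosing near-minimizers in the definitions of the $r_i$, we find a point of norm less than $2\delta$ at which $\sum_if_i$ has a Fr\'echet subgradient of norm less than $2\delta/\lambda=2\omega$.

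\paragraph{Combining the blocks.}
Concatenate the three points to get $y$ with $\|y\|<\sqrt{4+1+4}\,\delta=3\delta$. Concatenating the three subgradients and adding $\nabla q(y)$ gives an element of $\hat\partial F(y)$ of norm at most $\sqrt6\,\omega+3H\delta$. Let $\omega\downarrow\cM_\delta(0)+H\delta$ and use $\sqrt6\le3$. \qed

\section{Proof of Theorem~\ref{thm:dichotomy}}\label{app:lower}

For part 1, integrate the Jacobian along segments. This shows that every field in the definition of $\cM^\cK_\delta$ is monotone, hence $\delta$-admissible, and \eqref{eq:witness} applies. The rest of this appendix proves part 2.

\subsection{What One Non-Monotone Matrix Can Imitate}

For $d\ge n$, we regard a function on $\R^n$ as a function on $\R^d$ that ignores the last $d-n$ coordinates.

\begin{Lemma}\label{lem:imitate}
Suppose the invariant cone $\cK$ contains a non-monotone matrix. For all $n$ and $\Lambda$ there is a $d_0$ with the following property. Let $\psi:\R^n\to\R$ be convex and $C^\infty$, with $\|\nabla\psi\|\le4$ and $\tr\nabla^2\psi\le\Lambda$. Then for every $d\ge d_0$ and $x\in\R^d$, there is a smooth field $V$ on $B(x,1)$ with Jacobian in $\cK_d$ everywhere and $\|V+\nabla\psi\|\le1/100$.
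\end{Lemma}

\begin{proof}
The hypotheses are unchanged by translating $\psi$ or adding a constant, so assume $x=0$ and $\psi(0)=0$. After scaling, $\cK$ contains a matrix $A$ with $v^\top Av=-1$ for some unit vector $v$. Let $\tau=\tr A$.

Let $d$ be large and let $e\in\R^d$ be a unit vector. Embed $A$ in dimension $d$ by an isometry that sends $v$ to $e$. Average the conjugates of the result over all signed permutations of an orthonormal basis of $e^\perp$. This finite average lies in $\cK_d$, and it equals
\[
-ee^\top+\frac{\tau+1}{d-1}(I-ee^\top)=\frac{d+\tau}{d-1}\big(-ee^\top+\beta I\big),\qquad\beta=\frac{\tau+1}{d+\tau}~.
\]
Taking non-negative combinations over different $e$, we get
\begin{equation}\label{eq:cone}
-S+\beta\tr(S)\,I\in\cK_d\qquad\text{for every symmetric }S\succeq0~.
\end{equation}

\emph{Case $\tau\ne0$.} The number $\beta d-1=\tau(d-1)/(d+\tau)$ has the sign of $\tau$. Let $\nu=\sign(\tau)|\beta|\Lambda$ and $V(y)=-\nabla\psi(y)+\nu y$. At any point $y$, put
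\[
s=\frac{\nu-\beta\tr\nabla^2\psi(y)}{\beta d-1}\ge0,\qquad S=\nabla^2\psi(y)+sI\succeq0~.
\]
Then $-S+\beta\tr(S)I=-\nabla^2\psi(y)+\nu I$, which is the Jacobian of $V$. It lies in $\cK_d$ by \eqref{eq:cone}. On the unit ball $\|V+\nabla\psi\|\le|\beta|\Lambda$, and $\beta\to0$ as $d\to\infty$.

\emph{Case $\tau=0$.} Now $\beta=1/d$. For a symmetric matrix $Y$ of trace zero, applying \eqref{eq:cone} to $S=\|Y\|_{\mathrm{op}}I-Y$ shows $Y\in\cK_d$. It thus suffices to approximate $\nabla\psi$ by the gradient of a harmonic function.

The functions $\psi$ under consideration have uniformly bounded gradients and Hessians. By the Arzel\`a--Ascoli theorem, they form a precompact family in $C^1$ of the closed unit ball of $\R^n$. Each can be approximated in that norm by polynomials. Hence there is a finite list of polynomials, depending only on $n$ and $\Lambda$, such that every $\psi$ satisfies $\|\nabla Q-\nabla\psi\|\le1/200$ on the ball for some $Q$ in the list.

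Write points of $\R^d$ as $(z,w)\in\R^n\times\R^{d-n}$, and let $\mathcal L$ be the Laplacian in $z$. For $Q$ in the list, define the finite sum
\[
\tilde Q(z,w)=\sum_{j\ge0}\frac{(-1)^j}{c_j}\|w\|^{2j}\mathcal L^jQ(z),\qquad c_0=1,\quad c_j=2j(2j+d-n-2)\,c_{j-1}~.
\]
The Laplacian of $\|w\|^{2j}$ is $2j(2j+d-n-2)\|w\|^{2j-2}$. So the terms of the Laplacian of $\tilde Q$ cancel in pairs, and $\tilde Q$ is harmonic. For $j\ge1$ we have $c_j\to\infty$ as $d\to\infty$. Thus, for large $d$, every $Q$ in the list satisfies $\|\nabla\tilde Q-\nabla Q\|\le1/200$ on the unit ball of $\R^d$. Take $V=-\nabla\tilde Q$.
\end{proof}

\subsection{The Hard Instance}

The plan follows \citet{ks22}. One coordinate hides the entrance to a channel, and the channel leads away in a random direction. The additional property we need is Lemma~\ref{lem:guide}.

Fix $N\ge1$ and set
\[
M=40N,\qquad m=320(N+1),\qquad L_j=(3M)^{-j},\qquad\rho=L_{N+1}~.
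\]
Let $I_0=[0,1]$. For $j=0,\dots,N$, split the middle third of $I_j$ into $M$ closed intervals of length $L_{j+1}$, and pick $I_{j+1}$ uniformly among them. Let $\theta$ be the midpoint of $I_{N+1}$.

Define a continuous function $h_0:\R\to\R$ as follows. It equals $L_j$ at both endpoints of $I_j$, is affine on each component of $I_j\setminus I_{j+1}$, is constant on $I_{N+1}$, and equals $1+2\dist(t,I_0)$ outside $I_0$. Each component of $I_j\setminus I_{j+1}$ has length between $L_j/3$ and $2L_j/3-L_{j+1}$. So outside $I_{N+1}$, the function $h_0$ increases away from $\theta$ with slopes in $[3/2,3]$.

Let $h=h_0*\kappa$, where $\kappa$ is a fixed smooth probability density supported in $[-\rho/2,\rho/2]$. Then
\begin{equation}\label{eq:h}
\begin{gathered}
h>0,\qquad|h'|\le3,\qquad(t-\theta)h'(t)\ge0,\\
|h'(t)|\ge\tfrac32\ \text{ if }|t-\theta|\ge\rho,\qquad h(t)\le4\rho\ \text{ if }|t-\theta|\le\rho~.
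\end{gathered}
\end{equation}

Let $u$ be an independent uniform unit vector in $\R^m$. Fix a smooth function $J:\R\to\R$ with $0\le J'\le1$, $J=0$ on $(-\infty,0]$ and $J'=1$ on $[\rho,\infty)$. For $(t,y)\in\R\times\R^m$, define
\begin{align*}
r(y)&=\sqrt{\rho^2+\|y\|^2},\\
q(t,y)&=4\ip uy-h(t)-r(y)+16\rho,\\
f(t,y)&=h(t)+r(y)-J(q(t,y)),\\
\psi(t,y)&=2\sqrt{\rho^2+(t-\theta)^2}+r(y)-2\ip uy~.
\end{align*}
The function $\psi$ is smooth and convex, with $\|\nabla\psi\|\le\sqrt{13}$ and $\tr\nabla^2\psi\le(m+2)/\rho$.

\begin{Lemma}\label{lem:guide}
At every point, $\|\nabla f\|\le9$ and $\ip{\nabla f}{\nabla\psi}\ge1/3$.
\end{Lemma}

\begin{proof}
Write $\alpha=J'(q)\in[0,1]$ and $w=y/r(y)$, so that $\|w\|\le1$. Then
\[
\partial_tf=(1+\alpha)h'(t),\qquad\nabla_yf=(1-\alpha)w+2\alpha(w-2u),\qquad\nabla_y\psi=w-2u~.
\]
Both $|\partial_tf|$ and $\|\nabla_yf\|$ are at most $6$, which gives the first claim. Since $\|w-2u\|\ge1$,
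\begin{equation}\label{eq:ypart}
\ip{\nabla_yf}{\nabla_y\psi}\ge(1-\alpha)\big(\|w\|^2-2\ip uw\big)+2\alpha\ge-1~.
\end{equation}

If $|t-\theta|\ge\rho$, then \eqref{eq:h} gives $\partial_tf\,\partial_t\psi\ge\frac32\sqrt2>2$, and the second claim follows.

Suppose $|t-\theta|<\rho$. We still have $\partial_tf\,\partial_t\psi\ge0$. By \eqref{eq:ypart}, it suffices to show that $\|w\|^2-2\ip uw\ge1/3$ whenever $\alpha<1$. In that case $q<\rho$. Using $h(t)\le4\rho$ and $r(y)\le\rho+\|y\|$, we get
\[
4\ip uy<\|y\|-10\rho~.
\]
As $\ip uy\ge-\|y\|$, this forces $\|y\|>2\rho$, and so $\|w\|>2/\sqrt5$. It also gives $\ip uw<\|w\|/4$. Therefore
\[
\|w\|^2-2\ip uw>\|w\|^2-\frac{\|w\|}2>\frac45-\frac1{\sqrt5}>\frac13~.\qedhere
\]
\end{proof}

Fix a smooth non-decreasing $1$-Lipschitz function $\ell\ge-11$ with $\ell(s)=s$ for $s\ge-10$. The hard instance is $F=\ell\circ f$, regarded as a function on $\R^d$. Here $d\ge d_0$, with $d_0$ given by Lemma~\ref{lem:imitate} for $n=m+1$ and $\Lambda=(m+2)/\rho$. Note that $d_0$ depends only on $N$ and $\cK$. The function $F$ is smooth and $9$-Lipschitz. Since $f(0)\le h(0)+\rho\le2$, we have $F(0)-\inf F\le13$.

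Call a point of $\R^d$ \emph{unaligned} if its $y$-component satisfies $4\ip uy\le\|y\|$. At such a point,
\begin{equation}\label{eq:unaligned}
q\le16\rho-h(t)~.
\end{equation}

\begin{Lemma}\label{lem:notstationary}
Every unaligned point $x$ has $\cM^\cK_1(x)>1/20$.
\end{Lemma}

\begin{proof}
By \eqref{eq:unaligned}, $f(x)\ge-16\rho\ge-1$. So $f>-10$ and $F=f$ on $B(x,1)$. Take $V$ from Lemma~\ref{lem:imitate} and let $\phi=V/4$. Then $\|\phi\|\le(\sqrt{13}+1/100)/4<1$, and the Jacobian of $\phi$ lies in $\cK_d$. By Lemma~\ref{lem:guide}, throughout $B(x,1)$,
\[
-\ip{\nabla F}{\phi}\ge\frac14\Big(\frac13-\frac9{100}\Big)>\frac1{20}~.\qedhere
\]
\end{proof}

\subsection{The Output Is Unaligned}

Let $h^{(i)}=\max(h_0,L_i)*\kappa$. This function depends only on $I_1,\dots,I_i$. Consider a \emph{simulated} run of the algorithm, with the same random seed, in which query $i$ is answered using the function $h^{(i)}(t)+r(y)$. Let $t_i$ be the $t$-component of simulated query $i$. Let $\mathcal E$ be the event that
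\begin{enumerate}
\item[(a)] $\dist(t_i,I_i)>\rho$ for all $i\le N$, and
\item[(b)] the $N$ simulated queries and the simulated output are all unaligned.
\end{enumerate}

The number $t_i$ is determined by the seed and $I_1,\dots,I_{i-1}$. Since $2\rho<L_i$, at most two of the $M$ candidates for $I_i$ are within distance $\rho$ of $t_i$. So (a) fails with probability at most $2N/M=1/20$.

The simulated run is independent of $u$, and $\E\ip uy^2=\|y\|^2/m$ for each fixed $y$. By Markov's inequality, (b) fails with probability at most $16(N+1)/m=1/20$. Hence $\Pr(\mathcal E)\ge9/10$.

On $\mathcal E$, condition (a) gives $h=h^{(i)}\ge L_i>16\rho$ near $t_i$. Together with (b) and \eqref{eq:unaligned}, this shows that $q<0$ near simulated query $i$. Thus $F=h^{(i)}+r$ in a neighborhood of that query, and the simulated answer is the true one. By induction, the real and simulated runs coincide on $\mathcal E$. The real output is then unaligned, and Lemma~\ref{lem:notstationary} applies.

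This holds with probability at least $9/10$ over the instance and the seed together. So for some fixed instance, it holds with probability at least $9/10$ over the seed. \qed

\end{document}
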